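# Adaptive Policies with Sampled Schedules: An Entropy Law for the Delay of Pick-and-Compare Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit switch can reach full throughput by drawing one random schedule per slot and adopting it when it is sufficiently heavier than the schedule in use. The standard delay bound for this policy in an $N\times N$ switch is of order $N!$. This paper determines its mean backlog up to a polynomial factor at every fixed load, for bounded arrivals that are i.i.d. over time. The backlog is $e^{I(\lambda)}$, where $I(\lambda)$ is the least relative entropy, with respect to a uniform permutation, of a random schedule that supports the traffic matrix $\lambda$. We assume power-law hysteresis, polynomially bounded reconfiguration delay and burst size, and that some port carries two flows of at least inverse polynomial rate. Tassiulas's original policy, with no hysteresis or reconfiguration delay, is also covered. The backlog is polynomial for uniform traffic, exponential for sufficiently clustered traffic, and $(N!)^{\rho+o(1)}$ in the worst case at load $\rho$. No other rule for accepting or discarding the same samples gains more than a polynomial factor. The proof rests on a two-sided bound, valid for every topology, that relates the backlog to the time needed by the convex hull of the proposed schedules to cover a small perturbation of $\lambda$.

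## I. Introduction

Optical circuit switches offer data centers high bandwidth at low power, but they carry no traffic while their circuits are being changed. Their scheduler must reconfigure sparingly, and it has very little time for each decision.

Wang and Javidi [1] addressed the first requirement with a general construction. A given policy proposes a schedule in every slot, and the switch adopts it only if its weight exceeds that of the current schedule by a sublinear margin, called the hysteresis. This adaptive variant is throughput optimal whenever the proposed weights are within a constant $G$ of the maximum weight, surely or in expectation. To address the second requirement, they applied the construction to the pick-and-compare policy of Tassiulas [2] and to the Hamiltonian policy of [3]. Both have $G\approx N!$ in a switch with $N$ ports. The delay of low complexity policies is one of the questions that [1] leaves open.

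Existing results give two very different pictures of pick-and-compare. Bounds based on the gap to the maximum weight [1], [4], [5] are factorial for every traffic matrix. Yet for fixed $N$ and no reconfiguration delay, the policy has the same heavy traffic limit as MaxWeight [6]. Neither result tells us the delay of a large switch at a given load. Nor do they tell us whether a better acceptance rule could reduce it.

This paper answers both questions up to polynomial factors. We first show that the backlog is governed by the *cover time*, which is the number of consecutive proposals needed before some mixture of them supports the traffic. It bounds the backlog of the adaptive rule from above and the backlog of every rule from below. We then compute it for uniformly random permutations. Under the assumptions listed in the abstract, the mean backlog at load $\rho$ satisfies

$$(1-\rho)^2N^{-C}e^{I(\lambda)}\ \le\ \bar L\ \le\ N^{C/(1-\rho)}e^{I(\lambda)} .$$

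The main step is a converse to the Chernoff bound for random permutations, which holds for arbitrary nonnegative weights.

Section II describes the model. Section III states the results and applies them to several policies and traffic patterns. Section IV explains the mechanism and discusses earlier work, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. The Network Model

There are $n$ queues and a set $\mathcal S\subset\{0,1\}^n$ of schedules, each serving at most $K$ queues. Time is slotted. The arrival vectors $A(t)$ are i.i.d., with mean $\lambda$ and integer entries in $[0,a]$, where $a\ge1$.

The schedule in slot $t$ is $S(t)$, and $S(-1)\in\mathcal S$ is arbitrary. If $S(t)\ne S(t-1)$, the $\Delta_r$ slots starting at $t$ are *dark*. The queues start empty and evolve as

$$L(t+1)=L(t)-D(t)+A(t),$$

where $D_i(t)=1$ if $S_i(t)=1$, $L_i(t)>0$ and $t$ is not dark, and $D_i(t)=0$ otherwise.

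We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise, and logarithms are natural.

In a *crossbar* with $N\ge2$ ports, $n=N^2$, $K=N$, and $\mathcal S$ is the set of permutation matrices. The *load* $\rho$ is the largest line sum (row or column sum) of $\lambda$.

### B. Schedules and Scheduling Policies

At the start of slot $t$, a *source* proposes a schedule $Z(t)\in\mathcal S$. The source may use the history and private randomness, but not $A(t)$ or later arrivals. It is *oblivious* if it uses private randomness only.

**Definition 1.** An *acceptance rule* is any way of choosing $S(t)\in\{S(t-1),Z(t)\}$. It may know $\lambda$, and for an oblivious source it may know the entire future.

Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing with $g(x)/x\to0$. If $\Delta_r>0$, we also require $g$ to be unbounded.

**Definition 2** ([1])**.** The *$g$-adaptive rule* accepts $Z(t)$ exactly when

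$$\langle L(t),Z(t)-S(t-1)\rangle>g\big(\langle L(t),Z(t)\rangle\big).$$

For i.i.d. proposals this is the adaptive Tassiulas policy of [1]. When $g=0$ and $\Delta_r=0$, it is the original policy of [2].

### C. Network Stability

**Definition 3.** The *mean backlog* is

$$\bar L=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\|L(t)\| .$$

The network is *strongly stable* if $\bar L<\infty$.

In steady state, Little's law gives a mean delay of $\bar L/\|\lambda\|$.

## III. Main Results

### A. Cover Time

A set of schedules *covers* $x\in\mathbb R^n$ if some convex combination of its members is at least $x$.

**Definition 4.** Let $\tau_t(x)\in\{0,\dots,t+1\}$ be the length of the longest interval of slots ending at $t$ whose proposals do not cover $x$. The *cover time* is

$$T(x)=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\,\tau_t(x).$$

**Theorem 1.** *Consider any network, any source and any $0<\eta\le1$. Put*

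$$\gamma=\sup_{x\ge0}\big(g(x)-\eta x/4\big),\qquad M=\inf\{x\ge0:g(x)\ge 8K\Delta_r/\eta\}.$$

*(a) Under the $g$-adaptive rule,*

$$\bar L\le\frac2\eta\Big(2Ka\,T(\lambda+\eta\mathbf 1)+\gamma+M+Ka\Delta_r+na^2\Big).$$

*(b) If no single schedule covers $\lambda-\eta\mathbf 1$, then under every acceptance rule,*

$$\bar L\ge\frac{\eta}{16}\,T(\lambda-\eta\mathbf 1)-\frac{na^2}{\eta}.$$

The proof is in Appendix A. For an oblivious source, $T$ depends on neither the rule nor the arrivals. The theorem then says that the adaptive rule is nearly the best possible use of that source, up to a perturbation of the traffic and the displayed factors. The reconfiguration delay enters only through additive terms.

For i.i.d. proposals with law $\nu$, the cover time is determined by a one-sided version of Tukey's half-space depth,

$$d(x)=\min_{w\ge0}\ \nu\{S:\langle w,S\rangle\ge\langle w,x\rangle\}.$$

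**Proposition 1.** *For i.i.d. proposals and $d(x)>0$,*

$$\frac1{d(x)}-1\le T(x)\le\frac{(n+1)^2}{d(x)}.$$

This is a standard sampling estimate, and [11] has a sharper version for ordinary convex hulls. Appendix B gives a short proof.

Theorem 1 also applies to sources that observe the queues. Maximum size matching is not throughput optimal [7], and for that reason its adaptive variant was not analyzed in [1].

**Corollary 1.** *In a crossbar, let $Z(t)$ be uniform among the permutations that contain the most nonempty queues. If arrivals are independent across queues, all $\lambda_{ij}>0$ and $\rho<1$, then the $g$-adaptive rule is strongly stable.*

*Proof.* In each slot, every queue receives a packet with some probability $p>0$, and the next proposal is then uniform. Given any past, the next $N!+1$ slots therefore propose every permutation with probability at least $(p/N!)^{N!}$. For $\eta=(1-\rho)/N$, the set of all permutations covers $\lambda+\eta\mathbf 1$. So $\tau_t(\lambda+\eta\mathbf 1)$ has a geometric tail uniformly in $t$, and Theorem 1(a) applies. ∎

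### B. The Entropy Law

From now on the network is a crossbar, and $\nu$ is the uniform law on permutations.

**Definition 5.** For a matrix $x\ge0$ with line sums at most one, let

$$I(x)=\min\Big\{\sum_S P(S)\log\frac{P(S)}{\nu(S)}\ :\ \mathbb E_P S\ge x\Big\},$$

where $P$ ranges over probability laws on permutations.

**Assumption 1.** For a constant $\kappa\ge0$:

1. $a\le N^\kappa$ and $\Delta_r\le N^\kappa$.
2. Either $g(x)=cx^{1-\delta}$ with constants $c>0$ and $0<\delta<1$, or $g=0$ and $\Delta_r=0$.
3. Some row or column of $\lambda$ has two entries that are at least $N^{-\kappa}$.

Item 3 is used only for lower bounds. Some such condition is needed, since a permutation that carries all of the traffic can be held forever.

**Theorem 2.** *Let the source be oblivious and i.i.d. uniform, let $\rho<1$, and let Assumption 1 hold. There is a constant $C$, depending only on $\kappa$ and $g$, such that the $g$-adaptive rule satisfies*

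$$(1-\rho)^2N^{-C}e^{I(\lambda)}\ \le\ \bar L\ \le\ N^{C/(1-\rho)}e^{I(\lambda)} .$$

*The lower bound holds for every acceptance rule.*

At a fixed load, the backlog is therefore polynomial in $N$ if and only if $I(\lambda)=O(\log N)$. Appendix C derives the theorem from Theorem 1, Proposition 1 and the following result on random permutations.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\epsilon\le1$ and every $x\ge0$ with line sums at most $1-\epsilon$,*

$$N^{-C/\epsilon}e^{-I(x)}\le d(x)\le e^{-I(x)} .$$

The upper bound is Chernoff's. The lower bound, proved in Appendix D, has two components. The first is that the upper tail of every nonnegative linear statistic of a random permutation is approximately log-concave, up to a small shift. The second is that $I$ is Lipschitz with a logarithmic constant, so that the shift costs little.

The exponent can be approximated by a convex program with $N^2$ variables:

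$$J(\lambda)=\min\Big\{\sum_{i,j}\mu_{ij}\log(N\mu_{ij})\ :\ \mu\ge\lambda,\ \mu\text{ doubly stochastic}\Big\}.$$

**Proposition 2.** *If $\rho<1$, then $J(\lambda)-N\le I(\lambda)\le J(\lambda)$. If also all $\lambda_{ij}\le b/N$, where $b\ge\max\{2,1/(1-\rho)\}$, then*

$$I(\lambda)\ge J(\lambda)-2b\log(eN).$$

The proof is in Appendix G. In the following examples $\rho$ is fixed, $N\to\infty$, and the hypotheses of Theorem 2 hold.

**Example 1** (uniform traffic)**.** If all $\lambda_{ij}\le1/N$, then $I(\lambda)=0$ and $\bar L=N^{O(1)}$. The factorial bound is far from tight here.

**Example 2** (two pods)**.** Split the ports into two equal pods. Each input sends a fixed fraction $p\ge1/2$ of its traffic uniformly within its pod, and the rest uniformly to the other pod. By symmetry and convexity, the optimal $\mu$ is constant on blocks, and each of its rows has mass $s=\max\{\rho p,1/2\}$ inside the pod. Hence

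$$\log\bar L=N\big[s\log(2s)+(1-s)\log(2-2s)\big]+O(\log N).$$

The backlog changes from polynomial to exponential at $\rho p=1/2$.

**Example 3** (sparse traffic)**.** Suppose that each input sends at total rate $\rho$ to at most $q$ outputs, with $q$ fixed. Each row of a feasible $\mu$ has entropy at most $\log(2q)+(1-\rho)\log N$, so

$$J(\lambda)\ge\rho N\log N-N\log(2q).$$

Conversely, every $\lambda$ of load $\rho$ is dominated by $\rho\mu_0+(1-\rho)\mathbf 1/N$ for some doubly stochastic $\mu_0$. Convexity then gives $J(\lambda)\le\rho N\log N$. Thus sparse traffic has $\bar L=(N!)^{\rho+o(1)}$, and no traffic of load $\rho$ has a larger exponent.

### C. Other Sources and Larger Memory

No oblivious source improves the worst-case exponent.

**Corollary 2.** *Fix $\rho\in(0,1)$. For every oblivious source there is Bernoulli traffic of load $\rho$ under which every acceptance rule has $\bar L\ge(N!)^{\rho-o(1)}$.*

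*Proof.* Let $F$ be the identity matrix plus a cyclic shift. Take $\lambda=\rho\Pi F/2$ for a uniform permutation $\Pi$, and let $\eta=\rho/(4N)$. A set that covers $\lambda-\eta\mathbf 1$ contains some $Z$ with $\langle\Pi F,Z\rangle\ge\rho N-1/2$. This inner product is an integer, so it is at least $r=\lfloor\rho N\rfloor$.

For a fixed $Z$, this event has probability at most $\binom Nr2^r(N-r)!/N!=2^r/r!$. So any $k=\lfloor r!/2^{r+1}\rfloor$ proposals fail to cover with probability at least $1/2$. Some $\Pi$ therefore has $T(\lambda-\eta\mathbf 1)\ge k/2$, and Theorem 1(b) applies. ∎

A deterministic enumeration can be much worse than sampling.

**Corollary 3.** *Let the source cycle through the permutations in the Johnson–Trotter order. Let $\rho<1$ be fixed, let Assumption 1 hold, and let $\lambda_{1N}\ge N^{-\kappa}$. Then the $g$-adaptive rule has $\log\bar L=\log N!+O(\log N)$.*

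*Proof.* In this order, item 1 precedes item 2 for $N!/2$ consecutive steps. Reading items as inputs and positions as outputs, the circuit $(1,N)$ is never proposed during these steps. Hence $T(\lambda-\eta\mathbf 1)\ge N!/8$ for $\eta<N^{-\kappa}$. Also $T(\lambda+\eta\mathbf 1)\le N!$ for $\eta\le(1-\rho)/N$. Apply Theorem 1 with $\eta=(1-\rho)N^{-\kappa-1}$. ∎

Under uniform traffic, this Hamiltonian policy thus has factorial backlog while random sampling has polynomial backlog. This is consistent with their ranking in the simulations of [1].

Finally, consider a scheduler that draws $s$ independent uniform proposals per slot and stores a list of at most $m$ schedules. In each slot it forms the new list from the old list and the new proposals, and uses a schedule from the new list. It may know $\lambda$, but not the future.

**Theorem 4.** *Let $\rho<1$ and all $\lambda_{ij}\le b/N$, where $b\ge\max\{2,1/(1-\rho)\}$. Every such scheduler has*

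$$\bar L\ge\frac12\left\lfloor\frac{e^{J(\lambda)}}{2s\,(eN)^{2b}\,b^{3(mb+1)}}\right\rfloor .$$

The proof is in Appendix H. In Example 2 with $\rho p>1/2$, the exponential rate cannot be lowered with $o(N)$ stored schedules and $e^{o(N)}$ samples per slot.

## IV. Discussion

### A. Queue Dynamics under the Adaptive Rule

When the backlog is of order $x$, the weights change appreciably only over about $x$ slots, ignoring polynomial factors. The schedule in use is then nearly as heavy as the best of the last $x$ proposals. The backlog grows until these proposals suffice to match the arrivals in every direction, that is, until they cover $\lambda$.

The rule never needs to find a maximum weight schedule. This is why the constant $G$ of [1] can overestimate the backlog so badly.

Conversely, a rule that stores one schedule cannot return to a good schedule until it is proposed again. It cannot hold that schedule for long either, because other queues would starve.

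### B. Relation to Earlier Work

Hysteresis rules were developed in [1] and [8], and the heavy traffic behavior of Adaptive MaxWeight was studied in [9]. Theorem 1(a) uses the usual quadratic drift argument, with the cover time in place of the gap to the maximum weight.

We know of no earlier matching bounds for pick-and-compare at a fixed load. The hardness results of [10] concern general networks and do not apply to crossbars. The heavy traffic limit of [6] is compatible with Theorem 2, which shows how late that regime begins: a backlog of $N^{O(1)}/(1-\rho)$ requires $1-\rho\le N^{O(1)}e^{-I(\lambda)/3}$.

The link between random convex hulls, depth and large deviations goes back to Dyer, Füredi and McDiarmid [12], who treated independent coordinates. Brazitikos and Chasapis [13] compare depth with the large deviation rate for log-concave measures. Random permutations belong to neither class.

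Lemma 1 below adapts the complementary matching encoding of Jerrum and Sinclair [14]. Lemma 2 uses a path exchange in the manner of Heilmann and Lieb [15], and is related to the activity bounds of Kahn and Kayll [16]. A maximum entropy program of the form defining $I$ also appears in the CSMA algorithm of Jiang and Walrand [17], where it determines access rates.

## V. Conclusion

The backlog of an adaptive policy is governed by the cover time of its proposals. For uniform proposals in a crossbar, at a fixed load and under Assumption 1, it equals $e^{I(\lambda)}$ up to a polynomial factor, and no acceptance rule does substantially better. A scheduler that stores one schedule and needs polynomial delay for all traffic must therefore use a source that is not oblivious.

We have not determined the polynomial factor. It is the whole answer for uniform traffic, and finding it is a natural next step.

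## Appendix

We use the following standard facts. Write $\Lambda(w)=\log\mathbb E_\nu e^{\langle w,S\rangle}$, and let $\mathrm{KL}(P)$ be the relative entropy of $P$ with respect to $\nu$.

**Fact 1** (Kingman [18])**.** A random walk started at zero, with i.i.d. steps of mean $-c<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2c)$.

**Fact 2** (entropy duality)**.** For every law $P$ and function $\phi$, we have $\mathbb E_P\phi\le\mathrm{KL}(P)+\log\mathbb E_\nu e^\phi$. If $x\ge0$ has line sums below one, then

$$I(x)=\max_{w\ge0}\big(\langle w,x\rangle-\Lambda(w)\big).$$

For a maximizer $w$, the law $P_w(S)\propto e^{\langle w,S\rangle}$ has $\mathbb E_{P_w}S_{ij}=x_{ij}$ whenever $w_{ij}>0$.

**Fact 3** (see [19])**.** A positive square matrix can be made doubly stochastic by scaling its rows and columns (Sinkhorn). An $N\times N$ doubly stochastic matrix has permanent at least $N!/N^N$ (Egorychev, Falikman). An $N\times N$ 0–1 matrix with $r$ ones in every row has permanent at most $(r!)^{N/r}$ (Bregman).

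### A. Proof of Theorem 1

*Part (a).* Assume that $T(\lambda+\eta\mathbf 1)<\infty$. Then $\mathcal S$ covers $\lambda+\eta\mathbf 1$, so $\|\lambda+\eta\mathbf 1\|\le K$. Write $\tau_t=\tau_t(\lambda+\eta\mathbf 1)$, and let

$$W(t)=\langle L(t),S(t)\rangle,\qquad W^-(t)=\langle L(t),S(t-1)\rangle .$$

The queue dynamics and the rule give

$$W(t)\ge W^-(t)\ge W(t-1)-K,\qquad W(t)\ge\Big(1-\frac\eta4\Big)\langle L(t),Z(t)\rangle-\gamma .\tag{1}$$

We first show that

$$W(t)\ge\langle L(t),\lambda\rangle+\frac{3\eta}4\|L(t)\|-\gamma-2Ka\tau_t .\tag{2}$$

If $\tau_t=t+1$, the right side is nonpositive, because $L(t)\le at\mathbf 1$. Otherwise the proposals in $[t-\tau_t,t]$ cover $\lambda+\eta\mathbf 1$. One of them, say $Z(s)$, satisfies

$$\|L(t)\|\ge\langle L(t),Z(s)\rangle\ge\langle L(t),\lambda\rangle+\eta\|L(t)\| .$$

Also $\langle L(s),Z(s)\rangle\ge\langle L(t),Z(s)\rangle-Ka\tau_t$ and $W(t)\ge W(s)-K\tau_t$. The last inequality of (1), applied at time $s$, now gives (2).

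Next we bound the weight lost in dark slots. If $t$ is dark and $s\le t$ is the latest reconfiguration, then $W(t)\le W(s)+Ka\Delta_r$. Each $s$ accounts for at most $\Delta_r$ such slots. If $W(s)>M$, then

$$W(s)^2-W^-(s)^2\ge W(s)\,g(W(s))\ge\frac{8K}{\eta}\,\Delta_rW(s).$$

The differences on the left are nonnegative in every slot. Moreover, (1) implies $W^-(s+1)^2\ge W(s)^2-2KW(s)$, so

$$\sum_{s<H}\big(W(s)^2-W^-(s)^2\big)\le W^-(H)^2+2K\sum_{t<H}W(t).$$

Since $W^-(H)^2\le K\|L(H)\|_2^2$ and $W(t)\le\|L(t)\|$, we obtain

$$\sum_{t<H,\ t\text{ dark}}W(t)\le H(M+Ka\Delta_r)+\frac\eta8\|L(H)\|_2^2+\frac\eta4\sum_{t<H}\|L(t)\| .\tag{3}$$

Finally,

$$\tfrac12\|L(t+1)\|_2^2-\tfrac12\|L(t)\|_2^2\le\langle L(t),A(t)\rangle-W(t)+W(t)1_{\{t\text{ dark}\}}+na^2 .$$

Sum over $t<H$, take expectations, and insert (2) and (3). The term $\frac\eta8\|L(H)\|_2^2$ is absorbed by the left side, which leaves

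$$\frac\eta2\sum_{t<H}\mathbb E\|L(t)\|\le2Ka\sum_{t<H}\mathbb E\tau_t+H\big(\gamma+M+Ka\Delta_r+na^2\big).$$

This proves (a).

*Part (b).* Let $x=\lambda-\eta\mathbf 1$ and fix a sample path. Call an interval *deficient* if the schedules $S(t)$ on it do not cover $x$. Single slots are deficient, and so are subintervals of deficient intervals.

Partition $[0,H)$ from left to right into deficient blocks, each as long as possible, with lengths $b_1,b_2,\dots$. A deficient interval meets at most two blocks, since otherwise it would contain a whole block and the following slot.

Consider an interval whose *proposals* do not cover $x$, and split it at its first reconfiguration, if there is one. The first part uses a single schedule. The second part uses only schedules proposed inside the interval. Each part is empty or deficient, so the interval meets at most four blocks. The number of such intervals in $[0,H)$ is $\sum_{t<H}\tau_t(x)$, and hence

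$$\sum_{t<H}\tau_t(x)\le\sum_jb_j(b_j+b_{j+1}+b_{j+2}+b_{j+3})\le4\sum_jb_j^2 .\tag{4}$$

Let $t$ be the $r$th slot of its block. During these $r$ slots, some queue $i$ is scheduled fewer than $(\lambda_i-\eta)r$ times. Therefore

$$\|L(t+1)\|\ge\frac{\eta r}2-\sum_iR_i(t),\qquad R_i(t)=\max_{0\le k\le t+1}\ \sum_{s=t-k+1}^t\Big(\lambda_i-A_i(s)-\frac\eta2\Big).$$

Fact 1 gives $\mathbb ER_i(t)\le a^2/\eta$. The sum of $r$ over all slots is at least $\frac12\sum_jb_j^2$. Together with (4), this proves (b). ∎

*Remark.* The examples of [1] may also be read with a separate memory in front of the hysteresis. This memory keeps the heavier of its content and $Z(t)$, and is then offered to the adaptive rule. Its weight is at least $\langle L(t),Z(s)\rangle-2Ka(t-s)$ for every $s\le t$, so (2) still holds. In part (b), an interval now splits into three parts, and 16 becomes 24. Theorem 2 and Corollary 3 therefore hold under this reading as well.

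### B. Proof of Proposition 1

Let $w$ attain $d=d(x)$. Proposals that all satisfy $\langle w,Z\rangle<\langle w,x\rangle$ do not cover $x$. So $\Pr\{\tau_t\ge k\}\ge(1-d)^k$ for $k\le t+1$. Summing over $k\ge1$ gives the lower bound.

Conversely, if $k$ proposals do not cover $x$, then by separation they all miss a set $\{S:\langle w,S-x\rangle\ge0\}$ with $w\ge0$. Each such set has probability at least $d$. Homogeneous half-spaces have VC dimension $n$, so by Sauer's lemma there are at most $(2^n+1)^n\le e^{n(n+1)}$ such sets. Thus

$$\mathbb E\tau_t\le\int_0^\infty\min\{1,e^{n(n+1)-ud}\}\,\mathrm du=\frac{n(n+1)+1}{d}. \qquad ∎$$

### C. Proof of Theorem 2

We need two lemmas. For a matrix $w\ge0$, let $X(S)=\langle w,S\rangle$ and

$$f(u)=-\log\nu\{X\ge u\},\qquad u\le\max X .$$

The function $f$ is finite and nondecreasing. Let $m_k$ be the largest $w$-weight of a matching with at most $k$ edges.

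**Lemma 1.** *For every integer $k\ge1$ and all $u,v\le\max X$,*

$$f\Big(\frac{u+v}2-\frac{m_k}k\Big)\le\frac{f(u)+f(v)}2+(k+4)\log N .$$

**Lemma 2.** *If $0\le x\le x'$ and the line sums of $x'$ are at most $1-\epsilon$, where $\epsilon>0$, then*

$$I(x')\le I(x)+2\log(2N/\epsilon)\,\|x'-x\| .$$

They are proved in Appendices E and F. Lemma 1 enters here through Theorem 3. Let $\epsilon=1-\rho$.

For the upper bound, take $\eta=\epsilon/(2N^2)$. The matrix $\lambda+\eta\mathbf 1$ has line sums at most $1-\epsilon/2$, so Lemma 2 gives $I(\lambda+\eta\mathbf 1)\le I(\lambda)+\log(4N/\epsilon)$. By Proposition 1 and Theorem 3,

$$T(\lambda+\eta\mathbf 1)\le N^{O(1/\epsilon)}e^{I(\lambda)} .$$

Under Assumption 1, every other quantity in Theorem 1(a) is at most $(N/\epsilon)^{O(1)}\le N^{O(1/\epsilon)}$. This gives the upper bound.

For the lower bound, take $\eta=N^{-\kappa-2}$ and $x=(\lambda-\eta\mathbf 1)^+$. Covering $x$ is the same as covering $\lambda-\eta\mathbf 1$, and by Assumption 1 no single permutation does so. Since $\|\lambda-x\|\le1$, Proposition 1, Theorem 3 and Lemma 2 give

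$$T(x)+1\ge e^{I(x)}\ge\frac{\epsilon^2}{4N^2}\,e^{I(\lambda)} .$$

Theorem 1(b) now yields $\epsilon^2e^{I(\lambda)}\le N^{O(1)}(\bar L+1)$. Finally, $L(t+1)\ge A(t)$ implies $\bar L\ge N^{-\kappa}$, so $\bar L+1\le2N^\kappa\bar L$. ∎

### D. Proof of Theorem 3

For a maximizer $w$ in Fact 2, Markov's inequality gives

$$d(x)\le e^{\Lambda(w)-\langle w,x\rangle}=e^{-I(x)} .$$

For the lower bound, fix any $w\ge0$. Put $k=\lceil4/\epsilon\rceil$, $\ell=m_k/k$ and $h=(k+4)\log N$. We claim that for $u,v\le\max X$ and $\theta\in[0,1]$,

$$f\big(\theta u+(1-\theta)v-2\ell\big)\le\theta f(u)+(1-\theta)f(v)+2h .\tag{5}$$

This is clear for $\theta\in\{0,1\}$. Any other dyadic $\theta$ equals $\theta'/2$ or $(\theta'+1)/2$ for a dyadic $\theta'\in[0,1]$ with smaller denominator. Apply Lemma 1 to the point $\theta'u+(1-\theta')v-2\ell$ and to $v$ or $u$, respectively. By induction, the total shift is $2\ell/2+\ell=2\ell$ and the total error is $2h/2+h=2h$. For general $\theta$, approximate by dyadic values for which $\theta u+(1-\theta)v$ is no smaller, and use the monotonicity of $f$.

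Each point on the lower convex envelope of the finite set $\{(X(S),f(X(S)))\}$ is a convex combination of two of its members. Hence (5) implies that every law $P$ satisfies

$$f(\mathbb E_PX-2\ell)\le\mathbb E_Pf(X)+2h .$$

Ordering the permutations by decreasing weight shows that

$$\mathbb E_\nu e^{f(X)}=\sum_S\frac1{|\{S':X(S')\ge X(S)\}|}\le\sum_{j\le N!}\frac1j\le N^2 .$$

By the first part of Fact 2, we conclude that

$$f(\mathbb E_PX-2\ell)\le\mathrm{KL}(P)+(2k+10)\log N .\tag{6}$$

It remains to remove the shift. Let $Y$ be a matching that attains $m_k$, and put $x'=x+(2/k)Y$. Its line sums are at most $1-\epsilon/2$, and $\|x'-x\|\le2$. If $P$ attains $I(x')$, then

$$\mathbb E_PX\ge\langle w,x'\rangle=\langle w,x\rangle+2\ell .$$

By (6) and Lemma 2,

$$f(\langle w,x\rangle)\le I(x)+4\log(4N/\epsilon)+(2k+10)\log N\le I(x)+\frac C\epsilon\log N .$$

Since $w\ge0$ was arbitrary, the theorem follows. ∎

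### E. Proof of Lemma 1

View permutations as maps from rows to columns. Take $S,S'$ with $X(S)\ge u$ and $X(S')\ge v$, and let $y=(X(S)+X(S'))/2$. We map this pair to a pair of permutations that both have weight at least $y-m_k/k$, and then count preimages.

Call row $i$ *light* if $w_{i,S(i)}\le m_k/k$. By the definition of $m_k$, fewer than $k$ rows are not light.

List the rows as $i_1,\dots,i_N$ by following the cycles of $S^{-1}\circ S'$, so that $S(i_{p+1})=S'(i_p)$ within a cycle. Order the cycles by their smallest rows, and start each cycle at a light row if it has one. Remaining choices are made by a fixed rule.

For $0\le p\le N$, let $U_p$ agree with $S'$ on $i_1,\dots,i_p$ and with $S$ elsewhere. Let $V_p$ make the opposite choice in every row. These maps need not be permutations, but their weights add up to $2y$.

Call $p$ *allowed* if it is a boundary between cycles, including $0$ and $N$, or if $i_{p+1}$ is light. Consecutive allowed positions differ by at most $k$.

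At a boundary, $U_p$ and $V_p$ are permutations. Suppose that an allowed $p$ lies inside a cycle with first row $i_r$. Then $i_r$ and $i_{p+1}$ are both light.

- The map $U_p$ uses column $S(i_{p+1})$ twice and misses column $S(i_r)$. Move row $i_{p+1}$ to the missing column.
- The map $V_p$ uses column $S(i_r)$ twice and misses column $S(i_{p+1})$. Move row $i_r$ to the missing column.

Each repair removes the $S$-edge of one light row. So for every allowed $p$ we obtain permutations $\hat U_p$ and $\hat V_p$, each by changing at most one row and losing at most $m_k/k$ in weight.

The weights of $U_0=S$ and $U_N=S'$ average to $y$. There are therefore consecutive allowed positions $p$ and $q$, in some order, such that $U_p$ has weight at least $y$ and $U_q$ has weight at most $y$. Then $V_q$ has weight at least $y$. Map $(S,S')$ to $(\hat U_p,\hat V_q)$.

Given the image, $U_p$ is recovered by overwriting at most one row, and $V_p$ by overwriting at most $k+1$ rows. This leaves at most $N^{2k+4}$ possibilities for $(U_p,V_p)$, and there are $N+1$ possibilities for $p$.

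The multigraph $U_p+V_p=S+S'$ determines the row sets of the cycles and their order. So $S$ and $S'$ are determined on every cycle that $p$ does not split. On a split cycle there are two possibilities. Each image thus has at most $2(N+1)N^{2k+4}\le N^{2k+8}$ preimages, and

$$\nu\{X\ge u\}\,\nu\{X\ge v\}\le N^{2k+8}\,\nu\Big\{X\ge\frac{u+v}2-\frac{m_k}k\Big\}^2 .$$

Taking logarithms completes the proof. ∎

### F. Proof of Lemma 2

Let $w$ be a maximizer for $x'$ in Fact 2. Then

$$I(x)\ge\langle w,x\rangle-\Lambda(w)=I(x')-\langle w,x'-x\rangle .$$

It suffices to show that every $w_{ij}\le2\log(2N/\epsilon)$.

Draw $S$ from $P_w$, and keep each of its edges $(i,j)$ independently with probability $1-e^{-w_{ij}}$. The resulting partial matching $Y$ has law

$$Q(Y)\propto(N-|Y|)!\prod_{(i,j)\in Y}z_{ij},\qquad z_{ij}=e^{w_{ij}}-1 .$$

Edges with $w_{ij}=0$ are never kept, so Fact 2 gives $Q\{(i,j)\in Y\}\le x'_{ij}$. Every row and every column is therefore unmatched with probability at least $\epsilon$.

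Fix a row $i$ and a column $j$. Consider a pair $(Y_1,Y_2)$ in which $Y_1$ misses $i$ and $Y_2$ misses $j$. If $Y_2$ also misses $i$, leave the pair unchanged. Otherwise, exchange the two matchings along the path of $Y_1\triangle Y_2$ that starts at $i$. This path enters columns only through edges of $Y_2$, so it avoids $j$. In either case, the new second matching misses both $i$ and $j$.

The map is injective. An exchange took place exactly when the new first matching contains $i$, and repeating the exchange undoes it. The product of the $z$ factors is preserved. At most one edge is transferred in net, so the product of the factorials falls by a factor of at most $N$. Hence

$$\epsilon^2\le N\,Q\{i\text{ and }j\text{ are both unmatched}\}.$$

Adding $(i,j)$ to a matching that misses both endpoints multiplies its probability by at least $z_{ij}/N$. Thus $1\ge z_{ij}\epsilon^2/N^2$, and

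$$w_{ij}\le\log(1+N^2/\epsilon^2)\le2\log(2N/\epsilon). \qquad ∎$$

### G. Proof of Proposition 2

If $P$ has mean $\mu$, its entropy is at most the sum of the entropies of the rows of $\mu$. Since $\log N!\ge N\log N-N$, this gives $I\ge J-N$.

For any $w\ge0$, write $e^{w_{ij}}=e^{u_i+v_j}B_{ij}$ with $B$ doubly stochastic, and put $\sigma=\sum_iu_i+\sum_jv_j$. Fact 3 gives $\Lambda(w)\ge\sigma-N\log N$. For every doubly stochastic $\mu\ge\lambda$, Gibbs' inequality gives

$$\langle w,\lambda\rangle\le\langle w,\mu\rangle=\sigma+\sum\mu_{ij}\log B_{ij}\le\sigma+\sum\mu_{ij}\log\mu_{ij}.$$

Subtracting and using Fact 2 proves $I\le J$.

Now let all $\lambda_{ij}\le b/N$, and put $\epsilon=1-\rho$. The minimizer $\mu$ of $J$ is positive, because a positive feasible point exists and $t\log t$ has slope $-\infty$ at zero. The optimality conditions then give

$$\mu_{ij}=\max\{\lambda_{ij},\alpha_i\beta_j\}$$

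for positive vectors $\alpha$ and $\beta$. Summing over rows and columns shows that $\alpha_i\|\beta\|$ and $\beta_j\|\alpha\|$ lie in $[\epsilon,1]$. Hence $\|\alpha\|\|\beta\|\in[\epsilon N,N]$, and

$$\frac{\epsilon^2}N\le\alpha_i\beta_j\le\frac1{\epsilon N}.$$

In particular, all $\mu_{ij}\le b/N$.

Put $w_{ij}=\log(\mu_{ij}/(\alpha_i\beta_j))$. Then $0\le w_{ij}\le3\log b$ and $\langle w,\lambda\rangle=\langle w,\mu\rangle$, so

$$\langle w,\lambda\rangle-\Lambda(w)=J(\lambda)-\log\frac{N^N\operatorname{per}\mu}{N!}\ge J(\lambda)-\log\big(e^N\operatorname{per}\mu\big).$$

If $b>N$, we use $\operatorname{per}\mu\le1$. Otherwise let $r=\lfloor N/b\rfloor\ge N/(2b)$. Each row of $\mu$ is a mixture of uniform vectors on $r$-element sets. Multilinearity, Fact 3 and $r!\le er(r/e)^r$ give $\operatorname{per}\mu\le e^{-N}(er)^{N/r}$. In both cases,

$$\langle w,\lambda\rangle-\Lambda(w)\ge J(\lambda)-2b\log(eN).\tag{7}$$

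Fact 2 completes the proof. ∎

### H. Proof of Theorem 4

Take $w$ from (7) and put $\omega=3\log b$. Let $k$ be the integer part in the statement, and assume that $k\ge1$. Fix $t\ge k$ and consider the $k$ slots before $t$.

Let $E$ be the event that every proposal in these slots has $w$-weight below $\langle w,\lambda\rangle-\omega(mb+1)$. By (7), Markov's inequality and a union bound, $\Pr(E)\ge1/2$.

Let $w'$ be $w$ with zeros on all circuits of the schedules stored at the start of these slots. Those circuits have total rate at most $mb$, so $\langle w',\lambda\rangle\ge\langle w,\lambda\rangle-\omega mb$.

On $E$, every proposal in these slots has $w'$-weight at most $\langle w',\lambda\rangle-\omega$. This number is then nonnegative, so the same bound holds for the initially stored schedules, whose $w'$-weight is zero. The arrivals in these slots are independent of $w'$ and $E$. Therefore

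$$\omega\,\mathbb E\big[\|L(t)\|\ \big|\ E\big]\ge\mathbb E\big[\langle w',L(t)\rangle\ \big|\ E\big]\ge\omega k,$$

and $\mathbb E\|L(t)\|\ge k/2$. ∎
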